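# Null Space Property for $l_q$ Synthesis $(0<q\le 1)$: Short Proofs, and a Counterexample to Uniform Stability for $q<1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu and Zhong state that a dictionary null space property ($D$-NSP$_q$) of order $k$ characterizes both exact and stable recovery by $l_q$-synthesis, and that it is equivalent to a strong version ($D$-SNSP$_q$). We express both properties through the increments of one subadditive function on the real signal space. This gives short proofs, for all $0<q\le1$ and all $k$, that $D$-NSP$_q$ characterizes exact recovery and that $D$-SNSP$_q$ implies uniformly stable recovery. It also gives a short proof that the two properties are equivalent when $q=1$ or $k=1$. For every $0<q<1$ and $k\ge2$ the equivalence is false: we construct an example with exact recovery but no uniform stability. For all $q$ and $k$, $D$-NSP$_q$ still characterizes stability if the constants may depend on the $k$-term approximation of the signal.

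**Key words:** *compressed sensing, frame sparse, $l_q$-synthesis, null space property, stability*

**Mathematics Subject Classification:** *94A12, 94A15*

## 1 Introduction

Compressed sensing seeks a signal $x_0\in\mathbb R^d$ from data $y\in\mathbb R^m$ with $\|Ax_0-y\|_2\le\epsilon$. For signals sparse in a basis, the null space property decides whether $l_q$-minimization, $0<q\le1$, succeeds. It also guarantees stability under noise and imperfect sparsity [1, 5].

Many signals are instead sparse in a redundant dictionary $D\in\mathbb R^{d\times n}$ of rank $d$, so that $x_0=Dz_0$ with $z_0$ sparse or nearly sparse. The $l_q$-synthesis method computes

$$\hat z\in\arg\min_{z\in\mathbb R^n}\|z\|_q^q\quad\text{subject to}\quad\|ADz-y\|_2\le\epsilon \tag{1.1}$$

and returns $D\hat z$. Recovery of $x_0$ is *exact* if $D\hat z=x_0$ for every solution when $\epsilon=0$. Recovery is *uniformly stable* if there are constants $C_1,C_2$, independent of $z_0,y,\epsilon$, such that every solution satisfies

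$$\|D\hat z-x_0\|_2\le C_1\sigma_k(z_0)+C_2\epsilon \tag{1.2}$$

whenever $x_0=Dz_0$ and $\|Ax_0-y\|_2\le\epsilon$. Here $\sigma_k(z_0)$ is the $l_q$ error of the best $k$-term approximation of $z_0$.

For $q=1$, Chen, Wang and Wang [3] introduced a dictionary null space property and a strong version of it, and used them to characterize exact and stable recovery. They noted that the exact recovery theorem extends to $q<1$. The main result of Wu and Zhong [8] extends the whole characterization to $0<q\le1$, in three assertions.

- **(I)** $D$-NSP$_q$ is equivalent to exact recovery of all signals that are $k$-sparse in $D$ [8, Theorem 3.1].
- **(II)** $D$-SNSP$_q$ implies uniformly stable recovery [8, Theorem 3.2].
- **(III)** $D$-NSP$_q$ is equivalent to $D$-SNSP$_q$ [8, Theorem 3.4].

We prove (I) and (II) at full strength, and (III) when $q=1$ or $k=1$. **The main result cannot be proved in its entirety, because it is false for every $q<1$ and $k\ge2$.** In that range both (III) and the claim that exact recovery implies uniform stability fail. In their place we prove, for all $q$ and $k$, that $D$-NSP$_q$ is equivalent to (1.2) with constants depending on the $k$-term approximation of the signal.

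The proofs in [3, 8] work with coefficient vectors and carry auxiliary elements of $\ker D$ through the estimates. We minimize over $\ker D$ once, by introducing the least cost $N(x)$ of a representation of $x$. After one short lemma, (I) is a restatement and (II) is the triangle inequality for $N$. For $q=1$, (III) holds because a finite set has finitely many subsets. The nested infima and the semicontinuity argument of [8] are not needed.

Several ingredients are known. The quasi-norm $N^{1/q}$ is standard in nonlinear approximation [6]. For $q=1$ it is the atomic norm of [2], which was applied to synthesis in [7]. The idea that a polytope has finitely many faces, so that exact recovery gives uniform constants, appears in Flinth [4, Section 3.1]. Our argument for $q=1$ is a direct form of that idea, without the angular separation estimates used there. We also reprove the familiar fact that, for $q<1$, an $l_q$-minimizer uses linearly independent columns. We know of no earlier counterexample to (III).

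Section 2 contains the definitions and the lemma. Section 3 gives the proofs and then the counterexample, on which the proofs do not depend.

## 2 Preliminaries

Throughout, $0<q\le1$, $k\ge1$, $A\in\mathbb R^{m\times d}$, and $D\in\mathbb R^{d\times n}$ has rank $d$. The vector $z_T$ agrees with $z$ on the index set $T$ and vanishes elsewhere. The set $D\Sigma_k$ consists of the signals $Dz$ with $|\operatorname{supp}z|\le k$. We write $\|M\|$ for the spectral norm of a matrix and $M^\dagger$ for its pseudoinverse.

**Definition 2.1.** $A$ has the $D$-NSP$_q$ of order $k$ if, for all $|T|\le k$ and all $v$ with $Dv\in\ker A\setminus\{0\}$, some $u\in\ker D$ satisfies $\|v_T+u\|_q^q<\|v_{T^c}\|_q^q$.

**Definition 2.2.** $A$ has the $D$-SNSP$_q$ of order $k$ with constant $c>0$ if, for all $|T|\le k$ and all $v\in\ker(AD)$, some $u\in\ker D$ satisfies $\|v_{T^c}\|_q^q-\|v_T+u\|_q^q\ge c\|Dv\|_2^q$.

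In [8] the quantifier on $v$ is printed last, but the proofs there choose $u$ after $v$, as do the original definitions in [3].

Call $\|z\|_q^q$ the *cost* of $z$, and put

$$N(x)=\min\{\|z\|_q^q: Dz=x\}.$$

The minimum exists because the cost is continuous and coercive. With $\kappa=n^{1/q-1/2}\|D^\dagger\|$ we have

$$N(tx)=|t|^qN(x),\qquad N(x+x')\le N(x)+N(x'),\qquad N(x)\le(\kappa\|x\|_2)^q. \tag{2.1}$$

The first two properties are inherited from the cost. The third is Hölder's inequality for $z=D^\dagger x$. By the definition of $N$, *the outputs $D\hat z$ of (1.1) are exactly the minimizers of $N$ on $\{x:\|Ax-y\|_2\le\epsilon\}$.*

**Lemma 2.3.** *(a) $A$ has the $D$-NSP$_q$ of order $k$ if and only if every $x\in D\Sigma_k$ satisfies*

$$N(x+h)>N(x)\quad\text{for all }h\in\ker A\setminus\{0\}. \tag{2.2}$$

*(b) $A$ has the $D$-SNSP$_q$ of order $k$ with constant $c$ if and only if every $x\in D\Sigma_k$ satisfies*

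$$N(x+h)\ge N(x)+c\|h\|_2^q\quad\text{for all }h\in\ker A. \tag{2.3}$$

*Proof.* With the best choice of $u$, the two definitions require $s(v,T)>0$ and $s(v,T)\ge c\|Dv\|_2^q$ respectively, where

$$s(v,T)=\|v_{T^c}\|_q^q-N(Dv_T).$$

Given $v$ and $|T|\le k$, put $h=Dv$ and $x=-Dv_T\in D\Sigma_k$. Then $x+h=Dv_{T^c}$, so $s(v,T)\ge N(x+h)-N(x)$. This proves both "if" statements.

Conversely, let $x=Dz$ with $z$ supported in $T$, $|T|\le k$, and let $h\in\ker A$. Take a cheapest representation $w$ of $x+h$ and put $v=w-z$. Then $Dv=h$, $v_{T^c}=w_{T^c}$ and $x=Dw_T-Dv_T$. Hence

$$N(x+h)-N(x)\ge\|w\|_q^q-\|w_T\|_q^q-N(Dv_T)=s(v,T).$$

This proves both "only if" statements. □

## 3 Main Results

**Theorem 3.1.** *$l_q$-synthesis recovers every signal in $D\Sigma_k$ exactly if and only if $A$ has the $D$-NSP$_q$ of order $k$.*

*Proof.* Exact recovery of $x$ means that $x$ is the only minimizer of $N$ on $x+\ker A$. This is (2.2), so Lemma 2.3(a) applies. □

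For $z_0\in\mathbb R^n$, let $z_0^{[k]}$ denote a best $k$-term approximation, so that $\|z_0-z_0^{[k]}\|_q=\sigma_k(z_0)$.

**Theorem 3.2.** *If $A$ has the $D$-SNSP$_q$ of order $k$ with constant $c$, then (1.2) holds with*

$$C_1=\tfrac12(4/c)^{1/q},\qquad C_2=\|A^\dagger\|\big(2+\kappa(2/c)^{1/q}\big).$$

*For a given $z_0$, it suffices that (2.3) hold at the single point $x=Dz_0^{[k]}$.*

*Proof.* Put $x=Dz_0^{[k]}$ and $\hat x=D\hat z$. Then $N(x_0-x)\le\sigma_k(z_0)^q$, and $N(\hat x)\le N(x_0)$ because $x_0$ is feasible. Write $\hat x-x_0=h+\eta$ with $\eta=A^\dagger A(\hat x-x_0)$, so that $h\in\ker A$ and $\|\eta\|_2\le2\|A^\dagger\|\epsilon$. Since $x+h=\hat x-(x_0-x)-\eta$, (2.3) and (2.1) give

$$c\|h\|_2^q\le N(x+h)-N(x)\le N(x_0)-N(x)+N(x_0-x)+N(\eta)\le2\sigma_k(z_0)^q+(\kappa\|\eta\|_2)^q.$$

Take $q$-th roots using $(a+b)^{1/q}\le2^{1/q-1}(a^{1/q}+b^{1/q})$, and insert the result in $\|\hat x-x_0\|_2\le\|h\|_2+\|\eta\|_2$. □

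It remains to pass from (2.2) to (2.3).

**Theorem 3.3.** *Let $A$ have the $D$-NSP$_q$ of order $k$. Then each $x\in D\Sigma_k$ satisfies (2.3) with some $c=c(x)>0$. If $q=1$ or $k=1$, one constant serves for all $x$, so $A$ has the $D$-SNSP$_q$ of order $k$.*

*Proof.* *The case $q=1$.* Here $N$ is a norm whose unit ball is a polytope, the convex hull of the columns of $D$ and their negatives. A polytope is a finite intersection of half-spaces, so $N(x)=\max_{f\in F}\langle f,x\rangle$ for a finite set $F$. Let $F_x\subseteq F$ be the set of maximizers at $x$. Then

$$N(x+h)-N(x)\ge\max_{f\in F_x}\langle f,h\rangle,$$

with equality for small $h$. By (2.2) and homogeneity, the right side is positive on $\ker A\setminus\{0\}$. By compactness of the unit sphere, it is at least $c\|h\|_2$ on $\ker A$, where $c>0$ depends only on $F_x$. There are finitely many sets $F_x$, so we may take the least of these constants.

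*The case $q<1$.* Suppose no constant works at $x$. Then there are $h_j\in\ker A\setminus\{0\}$ and cheapest representations $z_j$ of $x+h_j$ with

$$0<\|z_j\|_q^q-N(x)<\|h_j\|_2^q/j. \tag{3.1}$$

Since $\|h_j\|_2^q\le\|D\|^q\|z_j\|_q^q+\|x\|_2^q$, the $z_j$ are bounded, and we may assume $z_j\to z$. Then $ADz=Ax$ and $\|z\|_q^q=N(x)$. By (2.2), $Dz=x$ and $z$ minimizes the cost on $z+\ker(AD)$.

Let $S=\operatorname{supp}z$. No nonzero $w\in\ker(AD)$ is supported in $S$, for otherwise $t\mapsto\|z+tw\|_q^q$ would be strictly concave near its minimum point $0$. Hence $\|w_{S^c}\|_q^q\ge\gamma\|w\|_2^q$ on $\ker(AD)$ for some $\gamma>0$. Apply this to $w_j=z_j-z\to0$. As $|t|^q$ is differentiable away from $0$, for large $j$ we get

$$\|z_j\|_q^q-N(x)\ge\gamma\|w_j\|_2^q-O(\|w_j\|_2)\ge\tfrac\gamma2\|w_j\|_2^q.$$

This contradicts (3.1), because $h_j=Dw_j$.

Finally, a constant that works at $x$ works at $tx$ for every $t\ne0$. For $k=1$, take the least of the constants at $0$ and at the columns of $D$. □

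**Corollary 3.4.** *For all $0<q\le1$ and $k\ge1$, the following are equivalent.*

1. *$A$ has the $D$-NSP$_q$ of order $k$.*
2. *Every signal in $D\Sigma_k$ is recovered exactly.*
3. *The bound (1.2) holds for all $z_0$, with constants depending only on $A,D,q$ and $Dz_0^{[k]}$.*

*If $q=1$ or $k=1$, they are also equivalent to the $D$-SNSP$_q$ of order $k$, and to uniformly stable recovery.*

*Proof.* Theorems 3.3 and 3.2 give $1\Rightarrow3$. Taking $\epsilon=\sigma_k(z_0)=0$ gives $3\Rightarrow2$, and Theorem 3.1 gives $2\Rightarrow1$. If $q=1$ or $k=1$, the first implication passes through the $D$-SNSP$_q$ and uniform stability. □

The restriction to $q=1$ or $k=1$ is sharp.

**Theorem 3.5.** *Let $0<q<1$ and $k\ge2$. There are a dictionary $D$ and a matrix $A$ with the following properties.*

*(a) $A$ has the $D$-NSP$_q$ of order $k$, so every signal in $D\Sigma_k$ is recovered exactly.*

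*(b) For every $\delta\in(0,1)$ there is $z_0$ with $\sigma_k(z_0)\le\delta$ such that every solution of (1.1) with $y=ADz_0$ and $\epsilon=0$ satisfies $\|D\hat z-Dz_0\|_2>1$.*

*In particular, recovery is not uniformly stable, and $A$ does not have the $D$-SNSP$_q$ of order $k$.*

*Proof.* **Construction.** Let $e_0,\dots,e_6$ be the standard basis of $\mathbb R^7$, and put

$$p=e_1+\dots+e_6,\qquad b=e_1+e_2+e_3-e_4-e_5-e_6.$$

Let $D_0$ have the six *ordinary* columns $e_1,\dots,e_6$ and the three *special* columns $7^{-1/q}(e_0+ip)$, $i\in\{-1,0,1\}$. Write $N_0,s_0$ for the functions $N,s$ belonging to $D_0$.

Let $r\in\mathbb R^{5k-3}$ have $k-2$ entries equal to $4^{1/q}$ and $4k-1$ entries equal to $1$. Put

$$D=\begin{pmatrix}D_0&0\\0&I_{5k-3}\end{pmatrix},\qquad g=(e_0+b,\ r),$$

and let $A$ be any matrix with kernel $\mathbb Rg$. Note that $N(x',x'')=N_0(x')+\|x''\|_q^q$.

For $w\in\operatorname{span}(e_1,\dots,e_6)$, a representation of $\xi e_0+w$ in $D_0$ is determined by its special coefficients $7^{1/q}a_i$, subject to $a_{-1}+a_0+a_1=\xi$. With $\tau=a_1-a_{-1}$, its cost is

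$$7\sum_i|a_i|^q+\|w-\tau p\|_q^q,\qquad\text{and}\qquad\sum_i|a_i|^q\ge\max(|\xi|,|\tau|)^q. \tag{3.2}$$

**Proof of (a).** By homogeneity it suffices to show $s(v,T)>0$ when $Dv=g$ and $|T|\le k$. Then $v=(v',r)$ with $D_0v'=e_0+b$. Split $T$ into $T'$ and $T''$ along the two blocks, and let $j=|T'|$. We have

$$s(v,T)=s_0(v',T')+R,\qquad R=\|r\|_q^q-2\|r_{T''}\|_q^q,\qquad\|r\|_q^q=8k-9.$$

If $j\ge3$, then $\|r_{T''}\|_q^q\le4(k-3)$, so $R\ge15$. Subadditivity gives $s_0(v',T')\ge-N_0(e_0+b)\ge-13$, and hence $s(v,T)>0$.

If $j\le2$, then $\|r_{T''}\|_q^q\le4(k-2)+(2-j)$, so $R\ge3+2j$. It therefore suffices to show $s_0(v',T')>-3-2j$. Describe $v'$ as in (3.2), with $\xi=1$ and $w=b$. Three of its ordinary entries cost $\alpha=|1-\tau|^q$ each, and three cost $\beta=|1+\tau|^q$ each. The number $\mu=\max(\alpha,\beta)$ satisfies $1\le\mu\le2\max(1,|\tau|)^q$. There are three cases, and in the first two we use $N_0(D_0v'_{T'})\le\|v'_{T'}\|_q^q$.

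- *$T'$ contains no special index.* Then $s_0(v',T')\ge7\max(1,|\tau|)^q-2\mu>0$.

- *$T'$ contains exactly one special index $i$.* Since $|a_i|^q\le1+\sum_{l\ne i}|a_l|^q$,
$$s_0(v',T')\ge-7+3(\alpha+\beta)-2(j-1)\mu\ge-7+(5-2j)\mu\ge-2-2j.$$

- *$T'$ consists of two special indices.* Let $l$ be the third. Then $D_0v'_{T'}=(e_0+\tau p)-a_l(e_0+lp)$. Writing $e_0+\tau p=(e_0+ip)+(\tau-i)p$ with the best $i\in\{-1,0,1\}$ gives
$$N_0(D_0v'_{T'})\le7+6\min(\alpha,\beta,|\tau|^q)+7|a_l|^q.$$
Hence $s_0(v',T')\ge-7+3(\alpha+\beta)-6\min(\alpha,\beta,|\tau|^q)>-7$. The last inequality is strict because $\alpha\ne\beta$ if $\tau\ne0$, while $\alpha=\beta=1$ and the minimum is $0$ if $\tau=0$.

This proves (a).

**Proof of (b).** We first show that, as $\lambda\to\infty$,

$$N_0\big((1-t)e_0+\lambda p-tb\big)=6\lambda^q+7|1-t|^q+o(1)\quad\text{uniformly for }|t|\le1. \tag{3.3}$$

Since $q<1$, we have $|\lambda+\theta|^q-\lambda^q\to0$ uniformly for bounded $\theta$. Choosing $a_0=1-t$ and $a_{\pm1}=0$ thus gives the upper bound. For the lower bound, (3.2) shows that every representation costs at least

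$$7\max(|1-t|,|\tau|)^q+3|\lambda-\tau-t|^q+3|\lambda-\tau+t|^q.$$

For $|\tau|^q\le20$, this is at least $6\lambda^q+7|1-t|^q-o(1)$, uniformly in $\tau$ and $t$. For $|\tau|^q>20$, it is at least

$$7|\tau|^q+6(\lambda^q-|\tau|^q-1)>6\lambda^q+14\ge6\lambda^q+7|1-t|^q.$$

This proves (3.3).

Let $r'$ be $r$ with its entries $1$ replaced by $0$, and let $f$ be the standard basis vector at one of those entries. Put

$$x_\lambda=(e_0+\lambda p,\ r'),\qquad x_0=x_\lambda+(0,\delta f).$$

Since $e_0+\lambda p=(1-\lambda)e_0+\lambda(e_0+p)$, the signal $x_\lambda$ is a combination of $2+(k-2)=k$ columns of $D$. So $x_0=Dz_0$ for some $z_0$ with $\sigma_k(z_0)\le\delta$.

The outputs of (1.1) minimize $N$ on the line $\{x_0-tg:t\in\mathbb R\}$. By (3.3), $N(x_0-tg)-6\lambda^q$ converges uniformly on $[-1,1]$ to

$$\Phi(t)=(4k-2)\big(|1-t|^q+|t|^q\big)+\big(|1-t|^q+|t-\delta|^q\big).$$

The first bracket is at least $1$, with equality exactly for $t\in\{0,1\}$. The second is at least $(1-\delta)^q$, with equality exactly for $t\in\{\delta,1\}$. So $t=1$ is the only minimizer of $\Phi$, and $\min_{|t|\le1/2}\Phi(t)>\Phi(1)$.

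For large $\lambda$, therefore, $N(x_0-tg)>N(x_0-g)$ for all $|t|\le\frac12$. Every output then lies at distance more than $\|g\|_2/2>1$ from $x_0$. This proves (b). The final assertion follows by letting $\delta\to0$ and applying Theorem 3.2. □

**Remark 3.6.** The example locates the error in [8]. For $\delta=0$ we have $\Phi(0)=\Phi(1)$, so $N(x_\lambda-g)-N(x_\lambda)\to0$. Let $T$ index the $k$ columns used for $x_\lambda$. By the proof of Lemma 2.3, the positive numbers $s(v,T)$ with $Dv=-g$ have infimum $0$. Lemma 2.6 of [8] asserts that this infimum is positive. Its proof passes from arbitrarily small values to a nonpositive value, which is not valid when the infimum is not attained.

## 4 Conclusion

Both null space properties describe how $N$ grows from a sparse signal in the directions of $\ker A$. This description gives short proofs of the exact recovery theorem and of stability under $D$-SNSP$_q$, for all $0<q\le1$ and all $k$.

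The full characterization stated in [8], with uniform constants, holds for all real $A$ and all dictionaries $D$ precisely when $q=1$ or $k=1$. In the remaining cases $D$-NSP$_q$ still characterizes stability with constants depending on the $k$-term approximation, and that dependence cannot be removed in general.

## References

[1] A. Aldroubi, X. Chen and A.M. Powell, Perturbations of measurement matrices and dictionaries in compressed sensing, *Appl. Comput. Harmon. Anal.* 33 (2012) 282–291.

[2] V. Chandrasekaran, B. Recht, P.A. Parrilo and A.S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012) 805–849.

[3] X. Chen, H. Wang and R. Wang, A null space analysis of the $l_1$-synthesis method in dictionary-based compressed sensing, *Appl. Comput. Harmon. Anal.* 37 (2014) 492–515.

[4] A. Flinth, A geometrical stability condition for compressed sensing, *Linear Algebra Appl.* (2016), doi:10.1016/j.laa.2016.04.017; arXiv:1510.08241.

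[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.

[6] R. Gribonval and M. Nielsen, Nonlinear approximation with dictionaries I. Direct estimates, *J. Fourier Anal. Appl.* 10 (2004) 51–71.

[7] M. März, C. Boyer, J. Kahn and P. Weiss, Sampling rates for $\ell^1$-synthesis, arXiv:2004.07175.

[8] F. Wu and P. Zhong, Null space property for compressed sensing with frames via $l_q(0<q\le1)$ synthesis, *Pac. J. Optim.* 19 (2023) 569–578.
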